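\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\fits}{\vartriangleright}
\newcommand{\nfits}{\ntriangleright}
\newcommand{\EXPSPACE}{\textsc{Expspace}}
\newcommand{\PSPACE}{\textsc{Pspace}}

\title{Defining relations on data graphs:\\ \EXPSPACE-completeness without counters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The definability problem asks whether a given relation on the nodes of a graph is the answer to some query. Praveen and Srivathsan proved that this problem is \EXPSPACE-complete when nodes carry data values and queries are regular expressions with memory, with no bound on the number of registers. Their lower bound numbers the columns of a tiling with a binary counter and detects faulty encodings with nine families of gadgets.

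We give a shorter, self-contained proof of both bounds. Our reduction has no counter. Tape cells receive arbitrary names, and a single rule both aligns consecutive configurations and compares them. The lower bound holds already for graphs with one edge label and relations with one pair.
\end{abstract}

\section{Introduction}

In a \emph{data graph}, edges carry letters from a finite alphabet and nodes carry values from an infinite domain. Libkin and Vrgo\v{c}~\cite{LV} proposed querying such graphs with \emph{regular expressions with memory} (REM). An REM follows a path, stores some of the values it meets in registers, and compares them with later values. Its answer is the set of pairs of nodes joined by a matching path.

The \emph{definability problem} goes in the opposite direction: the graph and the answer are given, and we ask whether any REM produces that answer. The main theorem of Praveen and Srivathsan~\cite{PS} says that this problem is \EXPSPACE-complete. They obtain the upper bound from a pumping argument for expressions with $k$ registers. For the lower bound they encode tilings of a corridor of width $2^n$, with each tile preceded by its column number. Four families of gadgets check the numbering, two use it to compare adjacent rows, and three check local conditions on the tiles.

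\medskip\noindent\textbf{Contributions}\quad
We prove the following two statements, which together give the full theorem.
\begin{enumerate}
\item Definability by REM with arbitrarily many registers is in \EXPSPACE\ (Theorem~\ref{thm:upper}).
\item The same problem is \EXPSPACE-hard, even with one edge label and a relation consisting of one pair (Theorem~\ref{thm:lower}).
\end{enumerate}
The main simplification is in the lower bound. We let the encoding name its columns freely and impose one rule: \emph{if a name occurs in two consecutive rows, the next $n+1$ letters in the two rows must fit together}. These letters include a tile and the next name, so agreement spreads along the row from left to right. This rule replaces the six families of gadgets that deal with column numbers, and the local conditions are left to an ordinary finite automaton. We never check that names are in order, that they are distinct, or that there are $2^n$ of them. For the upper bound, we guess a path and follow all its renamed copies at once. Apart from basic constructions on finite automata, the only result used without proof is Savitch's theorem.

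\medskip\noindent\textbf{Related work}\quad
For graphs without data and ordinary regular expressions, Antonopoulos, Neven and Servais~\cite{ANS} showed that definability is \PSPACE-complete.

Several of our ingredients come from~\cite{PS}. Lemma~\ref{lem:witness} restates the observations that open Section~3 of that paper, and we prove it again for completeness. Our algorithm is a direct version of an alternative approach sketched there. We also keep two ideas from their reduction. One is to use two components, for candidate encodings and for faulty ones. The other is that the second component needs to contain a faulty encoding only up to renaming. Their reduction writes tiles as edge labels, so it does not cover the case of a single label.

Describing faulty computations by a regular expression goes back to Meyer and Stockmeyer~\cite{MS}. Identifying positions by arbitrary data values, and requiring equal identifiers to have equal successors, is a technique from undecidability proofs for universality of register automata~\cite{NSV,Boj}. Our rule is a bounded version of it, in which an identifier is a word of $n$ data values. Related \EXPSPACE\ lower bounds are known for parameterized regular expressions~\cite{BLR}, for containment of positive REM~\cite{KRV}, and for automata with parametric letters~\cite{DOSSW}. We do not rely on any of them.

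\section{Preliminaries}

The definitions are those of~\cite{LV,PS}. Throughout, $\Sigma$ is a finite nonempty alphabet and $\Dd$ is a countably infinite set of \emph{data values}.

\begin{definition}[Data graph]
A \emph{data graph} $G=(V,E,\rho)$ has a finite set $V$ of nodes, a set $E\subseteq V\times\Sigma\times V$ of edges, and a labeling $\rho:V\to\Dd$.
\end{definition}

A \emph{data path} is a sequence $w=d_0a_1d_1\cdots a_md_m$ with $m\ge0$, $d_i\in\Dd$ and $a_i\in\Sigma$. It \emph{connects} the pair $\pair{v_0,v_m}$ if there are nodes $v_0,\dots,v_m$ with $\rho(v_i)=d_i$ and $(v_{i-1},a_i,v_i)\in E$ for all $i$. If $w_1$ ends with the value that begins $w_2$, then $w_1\cdot w_2$ is obtained by gluing them at that value. A \emph{copy} of $w$ is a data path $\pi(w)$ obtained by applying a bijection $\pi:\Dd\to\Dd$ to all its values. We will use repeatedly that an injection between finite subsets of a set extends to a permutation of that set.

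\begin{definition}[Regular expressions with memory]
Conditions $c$ and REM $e$ are generated by
\[
c ::= \top \mid r^{=} \mid r^{\ne} \mid c\wedge c \mid c\vee c \mid \neg c,
\qquad
e ::= \varepsilon \mid a \mid e+e \mid e\cdot e \mid e^{+} \mid e[c] \mid {\downarrow}\bar r.e,
\]
where $a\in\Sigma$, $r$ is a register and $\bar r$ is a tuple of registers.
\end{definition}

An \emph{assignment} $\sigma$ gives each register a data value or leaves it empty. At a value $d$, the test $r^=$ holds if $\sigma(r)=d$, and $r^{\ne}$ holds otherwise. An expression reads a data path and changes the assignment as follows.
\begin{itemize}
\item $\varepsilon$ reads any single value $d$, and $a$ reads any $d\,a\,d'$. Neither changes the assignment.
\item $e_1+e_2$ behaves as $e_1$ or as $e_2$. The expression $e_1\cdot e_2$ reads $w_1\cdot w_2$ by running $e_1$ on $w_1$ and then, from the resulting assignment, $e_2$ on $w_2$. The expression $e^+$ behaves as $e\cdots e$ with one or more factors.
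\item $e[c]$ runs $e$ and then requires $c$ to hold at the last value.
\item ${\downarrow}\bar r.e$ stores the first value in the registers $\bar r$ and then runs $e$.
\end{itemize}
The language $\Ll(e)$ consists of the data paths that $e$ can read starting with empty registers.

\begin{definition}[Definability problem]
An REM $e$ \emph{defines} on $G$ the set of pairs connected by some data path in $\Ll(e)$. \emph{REM-definability} asks, given $G$ and $S\subseteq V\times V$, whether some REM defines $S$ on $G$.
\end{definition}

This problem is called $\mathrm{RDPQ_{mem}}$-definability in~\cite{PS}. Below, an \emph{automaton} is a nondeterministic finite automaton without $\varepsilon$-transitions.

\section{Definability using Regular Expressions with Memory}

We begin by removing expressions from the problem. Call a data path a \emph{witness} for $\pair{u,v}\in S$ if it connects $\pair{u,v}$ and none of its copies connects a pair outside $S$.

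\begin{lemma}\label{lem:witness}
A relation $S$ is definable if and only if every pair in $S$ has a witness.
\end{lemma}

\begin{proof}
Applying a bijection of $\Dd$ to both a data path and the register contents changes the outcome of no test. By induction on $e$, it therefore turns runs of $e$ into runs of $e$, and so $\Ll(e)$ is closed under taking copies. If $e$ defines $S$, each pair in $S$ is connected by some $w\in\Ll(e)$, and this $w$ is a witness.

For the converse, given $w=d_0a_1d_1\cdots a_md_m$, put
\[
e_w=({\downarrow}r_0.a_1[c_1])\cdot({\downarrow}r_1.a_2[c_2])\cdots({\downarrow}r_{m-1}.a_m[c_m]),
\]
with $e_w=\varepsilon$ if $m=0$. Here $c_j$ is the conjunction, over $i<j$, of $r_i^=$ if $d_i=d_j$ and of $r_i^{\ne}$ otherwise. This expression reads exactly the data paths with the same letters as $w$ and the same equalities between positions. These are the copies of $w$. Choosing a witness $w$ for each pair in $S$ and taking the sum of the expressions $e_w$ thus defines $S$. The empty relation is defined by $\varepsilon[\neg\top]$.
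\end{proof}

\subsection{Upper bound}

A witness may be too long to store, but it is enough to remember where its copies lead.

\begin{theorem}\label{thm:upper}
REM-definability is in \EXPSPACE.
\end{theorem}

\begin{proof}
Let $\Pi$ be the set of permutations of the $\delta\le|V|$ data values occurring in $G$. For a data path $w$ over these values, let
\[
X(w)=\{(\pi,u',v')\in\Pi\times V\times V \mid \pi(w)\text{ connects }\pair{u',v'}\}.
\]
Every copy of $w$ that connects a pair in $G$ has the form $\pi(w)$ with $\pi\in\Pi$. So a data path $w$ connecting $\pair{u,v}\in S$ is a witness exactly when $\pair{u',v'}\in S$ for all $(\pi,u',v')\in X(w)$. The set $X(w)$ can be computed from left to right:
\begin{align*}
X(d)&=\{(\pi,u',u')\mid \rho(u')=\pi(d)\},\\
X(w\,a\,d)&=\{(\pi,u',v'')\mid \exists v':\ (\pi,u',v')\in X(w),\ (v',a,v'')\in E,\ \rho(v'')=\pi(d)\}.
\end{align*}
For each $\pair{u,v}\in S$ in turn, guess a path from $u$ to $v$ edge by edge, storing only the current node and the set $X(w)$ for the data path $w$ seen so far. At the end, check that $w$ is a witness. This procedure is correct by Lemma~\ref{lem:witness}. It uses $O(\delta!\,|V|^2)$ bits in addition to polynomial work space. Savitch's theorem~\cite{Sav} states that $\textsc{NSpace}(f)\subseteq\textsc{DSpace}(f^2)$ for space-constructible $f\ge\log$, so the problem is in \EXPSPACE.
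\end{proof}

\subsection{Lower bound}

We first pass from data graphs to ordinary automata. Let $\Delta$ be a finite alphabet, partitioned into two sets $\Gamma$ and $D$. A \emph{renaming} is a permutation of $\Delta$ that fixes every letter of $\Gamma$. A word $y\in\Delta^*$ \emph{avoids} an automaton $B$ if $\pi(y)\notin\Ll(B)$ for every renaming $\pi$.

\begin{lemma}\label{lem:graph}
Given $\Gamma$, $D$ and automata $A,B$ over $\Delta$, one can construct in polynomial time a data graph with one edge label and a relation $S$ with one pair, such that $S$ is definable if and only if some word in $\Ll(A)$ avoids $B$.
\end{lemma}

\begin{proof}
Let $\gamma$ be a word listing the letters of $\Gamma$, and take disjoint automata $A'$ and $B'$ for $\gamma\Ll(A)$ and $\gamma\Ll(B)$. The prefix $\gamma$ ensures that, for any permutation $\pi$ of $\Delta$,
\begin{equation}\label{eq:prefix}
\pi(\gamma y)\in\Ll(B')\quad\Longleftrightarrow\quad \pi\text{ is a renaming and }\pi(y)\in\Ll(B).
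\end{equation}

The data values of the graph are the letters of $\Delta$ and one more value $\circ$. Each state of $A'$ or $B'$ is a node with value $\circ$. Each transition $p\xrightarrow{b}p'$ is a node with value $b$, with an edge from $p$ and an edge to $p'$. Add a node $u_A$ with edges to the initial states of $A'$, and a node $v_A$ with edges from its final states. Add $u_B$ and $v_B$ in the same way for $B'$. These four nodes have value $\circ$. Put $S=\{\pair{u_A,v_A}\}$.

Omitting the edge label, the data paths connecting $\pair{u_A,v_A}$ are exactly the sequences
\begin{equation}\label{eq:path}
{\circ}\;{\circ}\;b_1\;{\circ}\;b_2\;\cdots\;{\circ}\;b_m\;{\circ}\;{\circ}
\end{equation}
with $b_1\cdots b_m\in\Ll(A')$. The same holds for $\pair{u_B,v_B}$ and $\Ll(B')$.

A copy of \eqref{eq:path} has at least two edges, and its first and last edges each join equal values. The only such edges in the graph leave one of the sources $u_A,u_B$ or enter one of the sinks $v_A,v_B$. Hence a copy can connect only $\pair{u_A,v_A}$ or $\pair{u_B,v_B}$. Some copy connects the latter pair exactly when a permutation of $\Delta$ maps $b_1\cdots b_m$ into $\Ll(B')$. By \eqref{eq:prefix}, the data path for $\gamma y\in\Ll(A')$ is therefore a witness exactly when $y$ avoids $B$. Now apply Lemma~\ref{lem:witness}.
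\end{proof}

The central step is to find a small automaton $B$ such that avoiding it forces exponentially long words to agree. Fix a finite alphabet $\Omega$ and a number $n\ge1$. A \emph{tile} is a letter of $T=\Omega\times\Omega$. Put
\[
\Gamma=T\cup\{\#,\$\},\qquad D=\{0_1,1_1,\dots,0_n,1_n\}.
\]
A \emph{name} is any of the $2^n$ words in $\{0_1,1_1\}\cdots\{0_n,1_n\}$. We single out the name $z=0_1\cdots0_n$.

\begin{definition}[Rows]
A \emph{row} is a word
\[
\#\;x_0\;t_1\;x_1\;\cdots\;t_m\;x_m\;\$
\]
where the $t_i$ are tiles, the $x_i$ are names, and $x_0=z$. Its \emph{content} is $t_1\cdots t_m$.

A letter $b$ \emph{fits} a letter $b'$, written $b\fits b'$, if both are tiles and the second component of $b$ is the first component of $b'$, or if neither is a tile and $b=b'$. A word fits another if they have the same length and fit letter by letter.
\end{definition}

Write $C=\Delta\setminus\{\#\}$, and let $B$ be an automaton for the language
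\begin{equation}\label{eq:B}
\bigcup_{0\le k\le n}\ \ \bigcup_{\substack{b,b'\in C\\ b\,\nfits\, b'}}
\Delta^*\;\bigl(z\,C^k\,b\bigr)\;C^*\,\#\,C^*\;\bigl(z\,C^k\,b'\bigr)\;\Delta^*.
\end{equation}
It can be built in time polynomial in $n$ and $|\Omega|$. Although $B$ mentions only the name $z$, renamings make it act on all names.

\begin{lemma}\label{lem:rows}
Let $y=R_1\cdots R_\ell$ be a concatenation of rows.
\begin{enumerate}
\item If $y$ avoids $B$, then $R_i\fits R_{i+1}$ for all $i<\ell$.
\item If $R_i\fits R_{i+1}$ for all $i<\ell$, and no name occurs twice in the same row, then $y$ avoids $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that renamings preserve $C$, $\#$ and the relations $\fits$ and $\nfits$.

(1) Suppose $R_i\nfits R_{i+1}$. Then at some position these rows carry letters $b\nfits b'$. Indeed, if their lengths differ, the position of $\$$ in the shorter row is such a position. Take the first such position. It lies after the common prefix $\#z$, so we may let $x$ be the last name of $R_i$ that ends before it. The number $k$ of letters between $x$ and $b$ is at most $n$, since they comprise at most one tile and a proper prefix of the next name. All earlier positions fit, so $R_{i+1}$ has the same name $x$ in the same place. Hence $y$ has a factor in
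\begin{equation}\label{eq:clash}
\bigl(x\,C^k\,b\bigr)\;C^*\,\#\,C^*\;\bigl(x\,C^k\,b'\bigr).
\end{equation}
Let $\pi$ exchange $0_j$ and $1_j$ for those $j$ such that $1_j$ occurs in $x$. Then $\pi(x)=z$, so $\pi(y)\in\Ll(B)$ and $y$ does not avoid $B$.

(2) Suppose $\pi(y)\in\Ll(B)$ for a renaming $\pi$. Then $y$ has a factor of the form \eqref{eq:clash}, with $x=\pi^{-1}(z)\in D^n$ and letters $b\nfits b'$ in $C$. This factor contains exactly one $\#$, so its two bracketed parts lie in consecutive rows $R_i$ and $R_{i+1}$. The only factors of a row that belong to $D^n$ are its names. The two rows have the same sequence of names, without repetitions, so the two occurrences of $x$ are at the same position in their rows. The same is then true of $b$ and $b'$, contradicting $R_i\fits R_{i+1}$.
\end{proof}

It remains to let each row describe one move of a Turing machine.

\begin{theorem}\label{thm:lower}
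REM-definability is \EXPSPACE-hard under polynomial-time many-one reductions, even for graphs with one edge label and relations with one pair.
\end{theorem}

\begin{proof}
Fix a language in \EXPSPACE\ and a deterministic machine $M$ that accepts it in exponential space. We take $M$ to have one tape, infinite to the right, which the head never leaves. It starts in state $q_0$ and accepts by entering a state $q_f\ne q_0$. Given an input $s$, compute a number $n\ge2$, polynomial in $|s|$, such that the input and all cells visited lie among the first $2^n-2$ cells.

Let $\Omega$ be the disjoint union of the tape symbols and the states of $M$. We write a configuration as a word over $\Omega$, with the state just before the scanned cell and any number of trailing blanks $\Box$. Each instruction of $M$ gives length-preserving rewriting rules: $qg\to g'q'$ for a move to the right, or $hqg\to q'hg'$, for every tape symbol $h$, for a move to the left. Write $\alpha\Rightarrow\beta$ if $\beta$ results from one application of a rule to a factor of $\alpha$. For $\alpha,\beta\in\Omega^*$ of equal length, let $[\alpha,\beta]$ be the word of tiles whose first components spell $\alpha$ and whose second components spell $\beta$.

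Let $A$ accept the concatenations $R_1\cdots R_\ell$ of $\ell\ge1$ rows whose contents $[\alpha_i,\beta_i]$ satisfy:
\begin{itemize}
\item[(a)] $\alpha_1\in q_0\,s\,\Box^*$;
\item[(b)] $\alpha_i\Rightarrow\beta_i$ for every $i$;
\item[(c)] $\beta_\ell$ contains $q_f$.
\end{itemize}
We build $A$ in polynomial time as a product of four automata. One, with $O(n)$ states, checks that the word is a concatenation of rows. The other three ignore the letters of $D$. Condition (a) takes $O(|s|+1)$ states and (c) takes constantly many. So does (b), since it says that each content lies in the fixed regular language $I^*JI^*$, where $I=\{(g,g)\mid g\in\Omega\}$ and $J=\{[\lambda,\mu]\mid\lambda\to\mu\text{ is a rule}\}$.

Take $B$ from \eqref{eq:B}. By Lemma~\ref{lem:graph}, it suffices to show that $M$ accepts $s$ if and only if some word in $\Ll(A)$ avoids $B$.

Suppose $R_1\cdots R_\ell\in\Ll(A)$ avoids $B$. By Lemma~\ref{lem:rows}(1), each row fits the next, so $\beta_i=\alpha_{i+1}$ for all $i<\ell$. By (a)--(c), the sequence $\alpha_1\Rightarrow\cdots\Rightarrow\alpha_\ell\Rightarrow\beta_\ell$ is an accepting computation of $M$ on $s$.

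Conversely, suppose $M$ accepts $s$. Write its computation as $\alpha_1\Rightarrow\cdots\Rightarrow\alpha_{\ell+1}$, using words of length $2^n-1$. List the $2^n$ names in any order that begins with $z$. Let $R_i$ be the row with this list of names and with content $[\alpha_i,\alpha_{i+1}]$. Then $R_1\cdots R_\ell\in\Ll(A)$, each row fits the next, and no row repeats a name. By Lemma~\ref{lem:rows}(2), this word avoids $B$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together show that REM-definability is \EXPSPACE-complete.

\section{Discussion}

The counter can be dropped because the two directions of the reduction need different things. A sequence of fitting rows in $\Ll(A)$ is a genuine computation whatever its width, so no particular width has to be enforced. The supply of $2^n$ distinct names matters only when we encode a computation, and then the choice of names is ours. This is why we start from a Turing machine and not from a corridor of prescribed width.

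One edge label suffices for hardness, but a bounded number of data values does not: for fixed $\delta$, the algorithm of Theorem~\ref{thm:upper} runs in polynomial space. The paper~\cite{PS} also has separate results on a prescribed number of registers, on regular expressions with equality, and on unions of conjunctive queries. We have not revisited those here.

\end{document}
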